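\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\id}{\mathrm{id}}
\newcommand{\loc}{\mathrm{loc},1}

\title{Structure Learning of $k$-local Lindbladians in a Centred Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of M\"obus, Bergamaschi, Stilck Fran\c{c}a and Rouz\'e on learning a $k$-local Lindblad generator of unknown structure from product inputs, short evolutions and single-qubit Pauli measurements. The theorem is recovered in full. With interaction strength $\bar\alpha$ and effective sparsity $r$, sitewise error $\varepsilon$ costs $\widetilde{\cO}_k(\bar\alpha^2r^2\varepsilon^{-2}\log(n/\delta))$ samples, the choice $r=\cO_k(n^{k-1})$ is always admissible, and a valid generator within $\varepsilon$ in diamond norm costs a further factor $n^2$. The proof works in a product basis of superoperators, obtained by subtracting the identity from three one-qubit maps. Each coordinate in this basis is the mean of a bounded function of the measurement record, and one returns to the Pauli coefficients by multiplying out a product. Transfer matrices, Fierz or Fourier inversion, reduced generators and Chebyshev approximation are not needed. The only tools quoted are Hoeffding's inequality and, for the running time of the final semidefinite program, the ellipsoid method.
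\end{abstract}

\tableofcontents

\section{Introduction}

A quantum device with Markovian noise evolves under a semigroup $e^{t\cL}$ whose generator has the Gorini--Kossakowski--Sudarshan--Lindblad (GKSL) form \cite{GKS,Lindblad}. To calibrate the device or diagnose its errors, one needs to know $\cL$. If every interaction involves at most $k$ of the $n$ qubits, there are $\cO_k(n^k)$ candidate coefficients, and the experimenter seldom knows which of them matter.

Three independent papers of June 2026 showed that these coefficients can be learned from very simple experiments \cite{MBFR,Arad,LTW}. The theorem of M\"obus, Bergamaschi, Stilck Fran\c{c}a and Rouz\'e \cite{MBFR} bounds the total error at each site, adapts to approximate sparsity, and returns a physical generator. All three analyses contain the same chain of algebraic steps. Pauli overlaps are estimated and transformed on each small region. The result is identified as a sum of many coefficients of $\cL$, and these sums are then disentangled. The dependence on time is treated by Chebyshev approximation or by a cluster expansion. It is natural to ask:
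\begin{center}
\textit{Is there a basis in which the generator can be read directly from the measurement records?}
\end{center}

There is, and it can be written down on one qubit. Among the sixteen maps $W\mapsto PWQ$ with $P,Q\in\{I,X,Y,Z\}$, replace the three conjugations $W\mapsto PWP$, $P\ne I$, by $W\mapsto PWP-W$. Then take tensor products. In this \emph{centred basis} the learner averages the data and discards the small averages. The algebraic chain above reduces to three facts: Pauli eigenstates span the $2\times2$ matrices, $\Tr(PQ)=2\delta_{P,Q}$, and a product of $k$ binomials has $2^k$ terms.

\subsection{Main result}

Let $\cL=\sum_e\cL_e$ be a sum of Lindblad generators acting on sets $e$ of at most $k$ qubits. The learner knows $k$ and a number $\bar\alpha$ with $\sum_{e\ni u}\|\cL_e^\dagger\|_{2\to2}\le\bar\alpha$ at every site $u$. A sample consists of preparing a product of Pauli eigenstates, evolving it for a time at most $(4k\bar\alpha)^{-1}$, and measuring each qubit in a Pauli basis.

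\paragraph{Coefficients and diamond norm.}
The sitewise error of an estimate is the largest total error among the coefficients touching one site. For a threshold $\tau$, the quantity $r_\tau$ is a smoothed count of the coefficients above $\tau$ at a site, and $\beta_\tau$ is the mass of the remaining ones; see \eqref{eq:sparsity}.

\begin{theorem}[{Theorem 1.1 of \cite{MBFR}; informal, see Thm.~\ref{thm:coefficients}, Cor.~\ref{cor:generic} and Thm.~\ref{thm:diamond}}]\label{thm:main}
Fix $k$. Each of the following can be achieved with probability at least $1-\delta$, polylogarithmically many evolution times, and polynomial classical computation.
\begin{enumerate}
\item Sitewise error $\varepsilon$ from $\widetilde{\cO}_k(\bar\alpha^2n^{2k-2}\varepsilon^{-2}\log(n/\delta))$ samples.
\item Sitewise error $\varepsilon$ from $\widetilde{\cO}_k(\bar\alpha^2r^2\varepsilon^{-2}\log(n/\delta))$ samples, given $r$ such that $r_\tau\le r$ and $\beta_\tau\le\varepsilon/(2\cdot4^k)$ for some unknown $\tau$. The total evolution time is $\widetilde{\cO}_k(\bar\alpha r^2\varepsilon^{-2}\log(n/\delta))$. The estimate has $\cO_k(r)$ nonzero entries per site and determines the support up to a guard band.
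\item A valid $k$-local Lindblad generator $\widehat\cL$ with $\|\widehat\cL-\cL\|_\diamond\le\varepsilon_\diamond$, from $\widetilde{\cO}_k(\bar\alpha^2n^{2k}\varepsilon_\diamond^{-2}\log(n/\delta))$ samples. The factor $n^{2k}$ becomes $r^2n^2$, given $r$ such that $r_\tau\le r$ and $\beta_\tau\le\varepsilon_\diamond/(16n4^k)$ for some $\tau$.
\end{enumerate}
\end{theorem}

We prove the formal statements behind this summary, namely Theorems 4.6 and 5.3 and Corollaries 4.7 and 4.8 of \cite{MBFR}. We keep their constants in the tail conditions and include their extension to coefficient-local generators. The contribution is the proof, and no better rate is claimed. As a by-product, the theorem holds for any informationally complete one-qubit preparations and measurements (Remark~\ref{rmk:general}).

\subsection{Technical overview}

\paragraph{Reading coordinates from the data.}
On one qubit the experiment is informationally complete, so every linear functional of a map is the mean of some function of the record. For a product basis, these functions multiply over the sites. A product of $n$ such factors is in general exponentially large. Centring removes this problem, because it makes the function attached to the identity map equal to the constant $1$. A coordinate supported on $k$ sites is then the mean of a product of only $k$ bounded factors (Lemma~\ref{lem:readout}).

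\paragraph{Returning to Pauli coefficients.}
A $k$-local element of either basis expands into at most $2^k$ elements of the other, on the same sites or fewer. Sitewise error and sparsity therefore pass between the two bases at the cost of a factor $2^k$ (Lemma~\ref{lem:basis}). This lets us threshold in the basis where the noise is uniformly small.

\paragraph{Differentiating at time zero.}
Each local coordinate of $e^{t\cL}$ is a power series whose coefficients are bounded independently of $n$. We divide by $t$ and extrapolate to $t=0$ from times proportional to $1,4,9,\ldots,d^2$. The Lagrange weights for these times are ratios of binomial coefficients and have modulus at most $2$ (Lemma~\ref{lem:weights}). This one bound controls both bias and noise.

\subsection{Comparison with related work}

\paragraph{The original proof.}
In \cite{MBFR}, entries of the Pauli transfer matrix are estimated using a process-shadow theorem, the robust regression theorem of \cite{KKP}, and the Markov brothers' inequality. A Fierz identity for reduced generators converts them into local coefficient sums, which are inverted by inclusion--exclusion. Lemmas~\ref{lem:basis}, \ref{lem:readout} and \ref{lem:weights}, with Hoeffding's inequality, replace all of these steps. We keep three ideas from \cite{MBFR} and prove what we need of each: thresholding before inversion (their Lemma 3.7), the support-growth estimate (their Lemma 4.3, also in \cite{Arad}), and the fit over positive local blocks (their Proposition 5.1).

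\paragraph{Other proofs for local generators.}
Arad, Chen, Guo, Rebentrost and Yu \cite{Arad} obtain entrywise guarantees from transfer-matrix shadows, an explicit Chebyshev--Lobatto differentiation rule, local Walsh--Hadamard transforms and a peeling recursion. Inserting their differentiation rule into \cite{MBFR} gives the shortest route to Theorem~\ref{thm:main} that we know how to assemble from the literature. That route avoids robust regression. It still needs the shadow estimator, the local transform, the formula for the aliased sums, the inverse of that formula, and the analysis of Chebyshev weights.

Lewis, Tang and Wright \cite{LTW} prove sitewise recovery under an approximate-degree promise. They also round before inverting, and they bound the inverse in the sitewise norm. Their algorithm is a nonlinear iteration analysed by cluster expansions. In return for this longer argument, it uses a single evolution time and avoids our polylogarithmic overhead.

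\paragraph{Different settings.}
Song, Zhang, Yuan and Wu \cite{Song} assume a supplied list of candidate terms. Chen and Yu \cite{CY} dispense with locality, but use entangling preparations and measurements. They also show that for $k\ge3$ a single Pauli coefficient can cost $\Omega(n^2)$ samples at constant strength and accuracy. Hence the logarithmic bound of Proposition~\ref{prop:estimate} cannot hold in the Pauli basis itself.

\paragraph{Origin of the ingredients.}
As numbers, the centred coordinates coincide with the local coefficient sums of \cite{MBFR}, the aggregated sums of \cite{Arad} and the local Fourier coefficients of \cite{LTW}. What we add is to define them as coordinates in a product basis, so that their measurement and their inversion both become one-qubit statements. Centring each tensor factor is the device behind the Hoeffding and Efron--Stein decompositions \cite{Hoeffding48,ES}. The experiment is that of process shadows \cite{HKP,Kunjummen,Levy,SF}, and the view of shadow estimators as dual frames is developed in \cite{Innocenti}. Interpolation in time was used for generator learning in \cite{SF,Caro}. Our weights are those of the classical central-difference formulas \cite{Fornberg}. The analysis of hard thresholding goes back to Donoho and Johnstone \cite{DJ}.

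\paragraph{Organization.}
Section~\ref{sec:framework} defines the models and the experiment. Section~\ref{sec:centred} introduces the centred basis. Section~\ref{sec:learning} estimates the centred coordinates and proves parts 1 and 2 of Theorem~\ref{thm:main}. Section~\ref{sec:fit} proves part 3.

\section{Framework}\label{sec:framework}

For a pair $v=(\bP,\bQ)$ of $n$-qubit Pauli strings, put
\[
v_j:=(P_j,Q_j),\qquad S_v:=\{j:v_j\ne(I,I)\},\qquad E_v(W):=\bP W\bQ .
\]
The maps $E_v=\bigotimes_jE_{v_j}$ form a basis of the linear maps on $2^n\times2^n$ matrices, and we write $\Phi=\sum_v\chi_v(\Phi)E_v$. We call $\Phi$ \emph{$k$-local} if $\chi_v(\Phi)=0$ whenever $|S_v|>k$. Let $\cI:=\{v:1\le|S_v|\le k\}$. A given site lies in the support of at most $16^kn^{k-1}$ elements of $\cI$, so $|\cI|\le(16n)^k$. The symbol $\|\cdot\|$ denotes the operator norm.

Call $\varphi:[0,\infty)\to[0,\infty)$ a \emph{cost} if it is nondecreasing, subadditive and vanishes at $0$. For a coefficient array $z$, set
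\[
[z]_\varphi:=\max_{u\in[n]}\sum_{v:\,u\in S_v}\varphi(|z_v|).
\]
The cost $\varphi(s)=s$ gives the sitewise norm $\|z\|_{\loc}$, and $\varphi(s)=\mathbf 1_{s>0}$ gives the degree $\deg z$. The coefficient of the identity map has empty support and never enters these sums.

A Lindblad generator is a map of the form
\begin{equation}\label{eq:gksl}
\cL_{h,G}(W)=-i\sum_{\bP\ne I}h_\bP[\bP,W]+\sum_{\bP,\bQ\ne I}G_{\bP,\bQ}\Bigl(\bP W\bQ-\tfrac12\{\bQ\bP,W\}\Bigr)
\end{equation}
with $h$ real and $G\succeq0$. The unknown generator is $\cL=\cL_{h,G}$, and $\chi:=\chi(\cL)$. Comparing coefficients in \eqref{eq:gksl} gives, for $\bP,\bQ\ne I$,
\begin{equation}\label{eq:hG}
h_\bP=\tfrac i2(\chi_{\bP,I}-\chi_{I,\bP}),\qquad G_{\bP,\bQ}=\chi_{\bP,\bQ}.
\end{equation}
In sitewise sums, $h_\bP$ is counted at the sites where $\bP$ is not the identity. We use the two models of \cite{MBFR}.
\begin{itemize}
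\item \emph{Coefficient-local model.} The generator $\cL$ is $k$-local, and a bound $g>0$ with $\|\chi\|_{\loc}\le g$ is supplied.
\item \emph{Local-positive model.} We have $\cL=\sum_{|e|\le k}\cL_e$, where $\cL_e$ is a Lindblad generator on the qubits in $e$. A bound $\bar\alpha>0$ with $\max_u\sum_{e\ni u}\|\cL_e^\dagger\|_{2\to2}\le\bar\alpha$ is supplied. Here $\|\cdot\|_{2\to2}$ is induced by the Hilbert--Schmidt norm.
\end{itemize}
Their sparsity parameters at threshold $\tau>0$ are
\begin{equation}\label{eq:sparsity}
r_\tau:=\max\Bigl\{1,\ \max_u\sum_{v:\,u\in S_v}\min\{1,|\chi_v|^2/\tau^2\}\Bigr\},
\qquad
\beta_\tau:=\max_u\sum_{\substack{v:\,u\in S_v\\|\chi_v|\le\tau}}|\chi_v|.
\end{equation}

\begin{lemma}\label{lem:basic}
\emph{(i)} A local-positive generator is coefficient-local with $g=4^k\bar\alpha$.

\noindent\emph{(ii)} Every $k$-local Lindblad generator $\cL$ satisfies
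\begin{equation}\label{eq:commutator}
\cL(W)=\sum_{v=(\bP,\bQ)\in\cI}\chi_v(\cL)\,(\bP W\bQ-W\bQ\bP).
\end{equation}
\end{lemma}

\begin{proof}
(i) View maps on the qubits of $e$ as matrices of order $4^{|e|}$. The $16^{|e|}$ matrices $2^{-|e|}E_v$ are orthonormal, and $\cL_e$ has Frobenius norm at most $2^{|e|}\|\cL_e^\dagger\|_{2\to2}$. Thus $\sum_v|\chi_v(\cL_e)|^2\le\|\cL_e^\dagger\|_{2\to2}^2$, and Cauchy--Schwarz gives $\sum_v|\chi_v(\cL_e)|\le4^k\|\cL_e^\dagger\|_{2\to2}$. Only indices with $S_v\subseteq e$ occur, so it remains to sum over $e\ni u$.

(ii) Since $\Tr\cL(W)=0$ for all $W$, we have $\sum_v\chi_v(\cL)\bQ\bP=0$. Multiply this on the left by $W$ and subtract it from $\cL(W)$. The term $v=(I,I)$ cancels.
\end{proof}

In the local-positive model we set $g:=4^k\bar\alpha$ from now on. All evolution times will be at most
\[
T:=(8kg)^{-1},
\]
which in that model is smaller than the permitted $(4k\bar\alpha)^{-1}$.

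Let $\mathsf S$ be the set of the six eigenprojectors of $X,Y,Z$. They span the $2\times2$ matrices and sum to $3I$. One sample prepares $\rho=\bigotimes_j\rho_j$ with independent uniform $\rho_j\in\mathsf S$, applies $e^{t\cL}$, and measures each qubit in an independent uniform Pauli basis. The outcome is a projector $\pi=\bigotimes_j\pi_j$ with $\pi_j\in\mathsf S$, and we call $\omega=(\rho,\pi)$ the \emph{record}. Samples are independent. For any linear map $\Phi$ and any complex function $f$ of the record, define
\[
p_\Phi(\rho,\pi):=18^{-n}\Tr[\pi\,\Phi(\rho)],\qquad \EE_\Phi f:=\sum_\omega p_\Phi(\omega)f(\omega).
\]
Both are linear in $\Phi$. When $\Phi=e^{t\cL}$, the Born rule says that $p_\Phi$ is the law of the record.

\section{Centred coordinates}\label{sec:centred}

On one qubit, define
\[
B_{P,Q}:=\begin{cases}E_{P,P}-\id,&P=Q\ne I,\\ E_{P,Q},&\text{otherwise.}\end{cases}
\]
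These sixteen maps form a basis, with $B_{I,I}=\id$. Hence the products $B_v:=\bigotimes_jB_{v_j}$ form a basis on $n$ qubits. The \emph{centred coordinates} $y_v(\Phi)$ are defined by
\[
\Phi=\sum_vy_v(\Phi)B_v ,
\]
and we abbreviate $y:=y(\cL)$.

\subsection{Change of basis}

\begin{lemma}[Sitewise equivalence]\label{lem:basis}
The $k$-local maps are exactly the linear combinations of the $B_v$ with $|S_v|\le k$. For every such map $\Phi$ and every cost $\varphi$,
\[
[y(\Phi)]_\varphi\le2^k[\chi(\Phi)]_\varphi,\qquad[\chi(\Phi)]_\varphi\le2^k[y(\Phi)]_\varphi .
\]
\end{lemma}

\begin{proof}
Each tensor factor of $E_w$ is $B_{w_j}$ or $B_{w_j}+\id$, and the second case requires $j\in S_w$. Multiplying out writes $E_w$ as a sum of at most $2^{|S_w|}$ distinct maps $B_v$, all with $S_v\subseteq S_w$. In the same way, $B_w$ is a signed sum of at most $2^{|S_w|}$ distinct maps $E_v$ with $S_v\subseteq S_w$. This proves the first claim. Write $w\to v$ if $B_v$ occurs in $E_w$. For every site $u$,
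\[
\sum_{v:\,u\in S_v}\varphi(|y_v(\Phi)|)
\le\sum_{v:\,u\in S_v}\ \sum_{w\to v}\varphi(|\chi_w(\Phi)|)
\le2^k\sum_{w:\,u\in S_w}\varphi(|\chi_w(\Phi)|).
\]
Exchanging the two bases gives the other inequality.
\end{proof}

\subsection{Direct readout}

\begin{lemma}[Coordinates are means]\label{lem:readout}
There is a constant $K\ge1$, depending only on $k$, with the following property. For each $v\in\cI$ there are a function $f_v$ of the record on $S_v$ and operators $O_{v,\rho}$ supported on $S_v$, with $|f_v|\le K$ and $\|O_{v,\rho}\|\le K$, such that for every linear map $\Phi$,
\begin{equation}\label{eq:readout}
y_v(\Phi)=\EE_\Phi f_v=6^{-n}\sum_\rho\Tr[O_{v,\rho}\,\Phi(\rho)].
\end{equation}
\end{lemma}

\begin{proof}
First take one qubit. Since $\mathsf S$ spans, the linear map $\Phi\mapsto p_\Phi$ is injective. Each of the sixteen functionals $y_{P,Q}$ therefore has the form $\Phi\mapsto\EE_\Phi f_{P,Q}$ for some function $f_{P,Q}$ on $\mathsf S^2$. The functional $\EE_\Phi1=\frac12\Tr\Phi(I)$ takes the value $\delta_{P,Q}$ at $E_{P,Q}$. So it equals $1$ at $B_{I,I}$ and vanishes at the other $B_{P,Q}$, and we may choose
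\[
f_{I,I}=1 .
\]
Fix these sixteen functions, let $c$ be their largest modulus, and put $K:=(2c)^k$.

On $n$ qubits, let $f_v(\rho,\pi):=\prod_jf_{v_j}(\rho_j,\pi_j)$. The factors outside $S_v$ equal $1$, so $|f_v|\le K$. Both $f_v$ and $p_{B_w}$ are products over the sites, whence
\[
\EE_{B_w}f_v=\prod_j\EE_{B_{w_j}}f_{v_j}=\delta_{v,w}.
\]
By linearity this is the first equality in \eqref{eq:readout}. The second holds with
\[
O_{v,\rho}:=\bigotimes_j\Bigl(\frac13\sum_{\pi_j\in\mathsf S}f_{v_j}(\rho_j,\pi_j)\,\pi_j\Bigr).
\]
Its factors equal $I$ outside $S_v$ and have norm at most $2c$ on $S_v$.
\end{proof}

\begin{remark}
The one-qubit functions solve a fixed linear system, and the proof never needs their values. For an implementation one may take
\[
f_{P,Q}(\rho,\pi)=\tfrac12\Tr[(3\pi-I)\,Q\,(3\rho-I)\,P]\qquad\text{for }(P,Q)\ne(I,I),
\]
which gives $c\le5/2$. This choice can be checked from the identities $\frac13\sum_\pi\Tr[(3\pi-I)W]\pi=W$ and $\frac16\sum_\rho(3\rho-I)W\rho=\frac12\Tr(W)I$.
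\end{remark}

\subsection{Thresholding in the centred basis}

The next lemma is the thresholding argument of \cite[Lem.~3.7]{MBFR}. Here it amounts to applying Lemma~\ref{lem:basis} with three different costs.

\begin{lemma}[Thresholding]\label{lem:threshold}
Let $\nu>0$ and suppose that $|\widehat y_v-y_v|\le\nu$ for all $v\in\cI$. Define
\begin{equation}\label{eq:output}
\widehat\chi:=\chi\Bigl(\sum_{v\in\cI:\ |\widehat y_v|>2\nu}\widehat y_vB_v\Bigr).
\end{equation}
Then, for every $\tau>0$,
\[
\max\bigl\{\|\widehat\chi-\chi\|_{\loc},\ \nu\deg\widehat\chi\bigr\}\le4^k(3\nu r_\tau+\beta_\tau).
\]
\end{lemma}

\begin{proof}
Put $\widetilde y_v:=\widehat y_v\mathbf 1_{|\widehat y_v|>2\nu}$ and consider the cost $\varphi(s):=\min\{3\nu,s\}$. If $\widehat y_v$ is kept, then $|\widetilde y_v-y_v|\le\nu<|y_v|$. If it is discarded, then $|\widetilde y_v-y_v|=|y_v|\le3\nu$. In either case, both $|\widetilde y_v-y_v|$ and $\nu\mathbf 1_{\widetilde y_v\ne0}$ are at most $\varphi(|y_v|)$. By Lemma~\ref{lem:basis},
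\[
\max\bigl\{\|\widehat\chi-\chi\|_{\loc},\ \nu\deg\widehat\chi\bigr\}
\le2^k\max\bigl\{\|\widetilde y-y\|_{\loc},\ \nu\deg\widetilde y\bigr\}
\le2^k[y]_\varphi\le4^k[\chi]_\varphi .
\]
At any site, at most $r_\tau$ coefficients exceed $\tau$ in modulus, and each costs at most $3\nu$. The others cost at most $\beta_\tau$ in total.
\end{proof}

\section{Learning the centred coordinates}\label{sec:learning}

By Lemma~\ref{lem:readout}, a sample at time $t$ gives a bounded unbiased estimate of $y_v(e^{t\cL})$ for all $v\in\cI$ at once. The number $y_v$ is the derivative of this function at $t=0$.

\subsection{Growth of the Taylor coefficients}

\begin{lemma}[Support growth]\label{lem:growth}
For every $v\in\cI$ and $x\in[0,1]$,
\[
y_v(e^{xT\cL})=\sum_{m\ge1}a_mx^m,\qquad\text{where }a_1=Ty_v\text{ and }|a_m|\le K4^{-m}.
\]
\end{lemma}

\begin{proof}
We have $a_m=T^my_v(\cL^m)/m!$, and there is no constant term because $y_v(\id)=0$. By \eqref{eq:commutator}, $\Tr[O\cL(W)]=\Tr[\cL^*(O)W]$, where
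\[
\cL^*=\sum_{w\in\cI}\chi_wD_w,\qquad D_{(\bP,\bQ)}(O):=\bQ\,[O,\bP].
\]
The map $D_w$ at most doubles the operator norm, adds at most the sites $S_w$ to the support, and annihilates operators whose support avoids $S_w$.

Let $O$ be supported on $S_v$, and expand $(\cL^*)^m(O)$ over sequences $w_1,\ldots,w_m$. A term vanishes unless each $S_{w_i}$ meets $S_v\cup S_{w_1}\cup\dots\cup S_{w_{i-1}}$. This set has at most $ik$ sites, so the admissible $w_i$ satisfy $\sum|\chi_{w_i}|\le ikg$. Summing over $w_m,\ldots,w_1$ in this order gives
\[
\|(\cL^*)^m(O)\|\le m!\,(2kg)^m\|O\|.
\]
With $O=O_{v,\rho}$, equation \eqref{eq:readout} now yields $|a_m|\le K(2kgT)^m=K4^{-m}$.
\end{proof}

\subsection{Estimating the derivatives}

\begin{lemma}[Extrapolation from squares]\label{lem:weights}
For $1\le j\le d$, let
\[
x_j:=\frac{j^2}{d^2},\qquad \ell_j:=2(-1)^{j-1}\binom{2d}{d+j}\Big/\binom{2d}{d}.
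\]
Then $|\ell_j|\le2$, and $\sum_j\ell_jq(x_j)=q(0)$ for every polynomial $q$ of degree less than $d$.
\end{lemma}

\begin{proof}
The central binomial coefficient is the largest one, so $|\ell_j|\le2$. In Lagrange's formula for $q(0)$, the weight of $q(x_j)$ is $\prod_{i\ne j}i^2/((i-j)(i+j))$. This equals $\ell_j$, because
\[
\prod_{i\ne j}i^2=\frac{(d!)^2}{j^2},\qquad
\prod_{i\ne j}(i-j)=(-1)^{j-1}(j-1)!\,(d-j)!,\qquad
\prod_{i\ne j}(i+j)=\frac{(d+j)!}{2j\cdot j!}.\qedhere
\]
\end{proof}

\begin{algorithm}[ht]
\caption{Average, threshold, multiply out}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Locality $k$, strength $g$, noise level $\nu\in(0,g]$, failure probability $\delta\in(0,1)$.
\STATE Set $A:=K/T=8kKg$, \ $d:=\lceil\log_2(2A/\nu)\rceil$ \ and \ $M:=\lceil512A^2d^4\nu^{-2}\ln(4|\cI|/\delta)\rceil$.
\STATE For $j=1,\ldots,d$, collect $M$ records $\omega_{1j},\ldots,\omega_{Mj}$ at time $t_j:=Tx_j$.
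\STATE For every $v\in\cI$, compute
\[
\widehat y_v:=\frac1M\sum_{i=1}^M\sum_{j=1}^d\frac{\ell_j}{t_j}\,f_v(\omega_{ij}).
\]
\RETURN the array $\widehat\chi$ of \eqref{eq:output}.
\end{algorithmic}
\end{algorithm}

We use Hoeffding's inequality \cite{Hoeffding63}: the mean of $M$ independent random variables in $[-b,b]$ differs from its expectation by more than $s$ with probability at most $2e^{-Ms^2/(2b^2)}$.

\begin{proposition}[Uniform accuracy]\label{prop:estimate}
With probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies $|\widehat y_v-y_v|\le\nu$ for all $v\in\cI$.
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:readout} and~\ref{lem:growth},
\[
\EE\,\widehat y_v=\frac1T\sum_{m\ge1}a_m\sum_{j=1}^d\ell_jx_j^{m-1}.
\]
By Lemma~\ref{lem:weights}, the inner sum equals $1$ for $m=1$, vanishes for $2\le m\le d$, and has modulus at most $2d$ for $m>d$. Therefore
\[
|\EE\,\widehat y_v-y_v|\le2dA\sum_{m>d}4^{-m}\le A2^{-d}\le\nu/2 .
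\]
Moreover, $\widehat y_v$ is the mean of $M$ independent variables, each of modulus at most
\[
\sum_{j=1}^d\frac{2K}{t_j}=2Ad^2\sum_{j=1}^d\frac1{j^2}\le4Ad^2 .
\]
Apply Hoeffding's inequality with $s=\nu/4$ to the real and imaginary parts. This shows that $|\widehat y_v-\EE\,\widehat y_v|>\nu/2$ has probability at most $4e^{-M\nu^2/(512A^2d^4)}\le\delta/|\cI|$. A union bound over $\cI$ completes the proof.
\end{proof}

\subsection{Guarantees for the coefficients}

Following \eqref{eq:hG}, define a real vector and a Hermitian matrix by
\[
\widehat h_\bP:=\operatorname{Re}\bigl[\tfrac i2(\widehat\chi_{\bP,I}-\widehat\chi_{I,\bP})\bigr],
\qquad
\widehat G_{\bP,\bQ}:=\tfrac12\bigl(\widehat\chi_{\bP,\bQ}+\overline{\widehat\chi_{\bQ,\bP}}\bigr)
\qquad(\bP,\bQ\ne I).
\]

\begin{theorem}[Sitewise learning]\label{thm:coefficients}
Let $\cL$ be coefficient-local with bound $g$, or local-positive with $g=4^k\bar\alpha$. Let $\varepsilon>0$ and $\delta\in(0,1)$. Suppose the learner is given $r\ge1$ such that $r_\tau\le r$ and $\beta_\tau\le\varepsilon/(2\cdot4^k)$ for some unknown $\tau>0$. Then one can compute estimates that satisfy the following with probability at least $1-\delta$.
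\begin{enumerate}
\item $\|\widehat\chi-\chi\|_{\loc}\le\varepsilon$ and $\|(2(\widehat h-h),\widehat G-G)\|_{\loc}\le\varepsilon$.
\item $\deg\widehat\chi\le6\cdot4^kr$ and $\deg(\widehat h,\widehat G)\le12\cdot4^kr$.
\item For $z=(\chi_v)_{v\in\cI}$ and for $z=(h,G)$, and for every $\lambda>\varepsilon$,
\[
\{v:|z_v|>\lambda+\varepsilon\}\subseteq\{v:|\widehat z_v|>\lambda\}\subseteq\{v:|z_v|>\lambda-\varepsilon\}.
\]
In particular, the support of $z$ is found exactly if all its nonzero entries exceed $\lambda+\varepsilon$ in modulus.
\end{enumerate}
No samples are needed if $\varepsilon\ge g$. Otherwise the protocol uses $d=\cO_k(\log(2gr/\varepsilon))$ distinct times in $[0,(8kg)^{-1}]$ and
\begin{equation}\label{eq:samples}
N=\cO_k\Bigl(d^5\,\frac{g^2r^2}{\varepsilon^2}\log\frac{2n}\delta\Bigr)
\end{equation}
samples, with total evolution time at most $N/(8kg)$. Forming the averages takes $\cO_k(n^kN)$ arithmetic operations, and the remaining steps take $\cO_k(n^k)$.
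\end{theorem}

\begin{proof}
If $\varepsilon\ge g$, take $\widehat\chi=0$. Otherwise run Algorithm~\ref{alg:main} with $\nu:=\varepsilon/(6\cdot4^kr)$. Then $4^k(3\nu r_\tau+\beta_\tau)\le\varepsilon$, so Proposition~\ref{prop:estimate} and Lemma~\ref{lem:threshold} give $\|\widehat\chi-\chi\|_{\loc}\le\varepsilon$ and $\deg\widehat\chi\le\varepsilon/\nu=6\cdot4^kr$.

With $\Delta:=\widehat\chi-\chi$, equation \eqref{eq:hG} gives
\[
2|\widehat h_\bP-h_\bP|\le|\Delta_{\bP,I}|+|\Delta_{I,\bP}|,\qquad
|\widehat G_{\bP,\bQ}-G_{\bP,\bQ}|\le\tfrac12\bigl(|\Delta_{\bP,\bQ}|+|\Delta_{\bQ,\bP}|\bigr).
\]
Summing at a site completes part 1. Each entry of $\widehat\chi$ affects at most two entries of $(\widehat h,\widehat G)$, with the same support, which completes part 2. By part 1 every entry has error at most $\varepsilon$, and part 3 follows.

The algorithm uses $N=dM$ samples, each of duration at most $T$, and substituting $\nu$ gives \eqref{eq:samples}. Finally, evaluating one $f_v$ or multiplying out one $B_v$ takes $\cO_k(1)$ operations.
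\end{proof}

\begin{corollary}[No sparsity promise]\label{cor:generic}
The hypothesis on $r$ in Theorem~\ref{thm:coefficients} holds with $r=16^kn^{k-1}$ for every $\varepsilon>0$. Hence $\widetilde{\cO}_k(g^2n^{2k-2}\varepsilon^{-2}\log(2n/\delta))$ samples always suffice for sitewise error $\varepsilon$.
\end{corollary}

\begin{proof}
Take $\tau$ smaller than every nonzero $|\chi_v|$. Then $\beta_\tau=0$, and each sitewise sum in the definition of $r_\tau$ has at most $16^kn^{k-1}$ nonzero terms.
\end{proof}

\section{\texorpdfstring{Fitting a valid $k$-local Lindblad generator}{Fitting a valid k-local Lindblad generator}}\label{sec:fit}

The matrix $\widehat G$ need not be positive semidefinite. As in \cite{MBFR}, we pass to a nearest physical generator. Let $\cK$ be the following convex set of parameters. In both models it has a variable $h'_\bP\in[-g,g]$ for each Pauli string of weight $1,\ldots,k$.
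\begin{itemize}
\item In the local-positive model it has a block $0\preceq G^e\preceq gI$ for each set $e$ with $1\le|e|\le k$, indexed by the nonidentity strings supported in $e$. We pad the blocks with zeros and put $G':=\sum_eG^e$.
\item In the coefficient-local model it has one block $0\preceq G'\preceq gI$, indexed by the strings of weight $1,\ldots,k$. The entries $G'_v$ with $|S_v|>k$ are fixed to zero.
\end{itemize}
Every point of $\cK$ defines a $k$-local Lindblad generator $\cL_{h',G'}$. We solve
\begin{equation}\label{eq:sdp}
\min_{\cK}F,\qquad F:=\|\chi(\cL_{h',G'})-\widehat\chi\|_{\loc}.
\end{equation}
This is a semidefinite program, because $\chi(\cL_{h',G'})$ is linear in the parameters and an upper bound on a complex modulus is a $2\times2$ semidefinite constraint.

As in \cite{MBFR}, running time is counted in real arithmetic operations. We use the standard guarantee for the ellipsoid method \cite[Thm.~2.4]{Bubeck}. Suppose a compact convex set in $\mathbb R^D$ contains a ball of radius $R_0$ and lies in a known ball of radius $R_1$, and a convex function varies by at most $V$ on it. Then a feasible point within $\xi$ of the minimum is found in $\cO(D^2\log[(R_1/R_0)(2+V/\xi)])$ iterations. Each iteration needs a separating hyperplane or a subgradient, and $\cO(D^2)$ further operations.

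\begin{theorem}[Learning in diamond norm]\label{thm:diamond}
Consider either model, and let $\varepsilon_\diamond>0$ and $\delta\in(0,1)$. Suppose the learner is given $r\ge1$ such that $r_\tau\le r$ and $\beta_\tau\le\varepsilon_\diamond/(16n4^k)$ for some $\tau>0$. Using
\[
\widetilde{\cO}_k\Bigl(\frac{g^2r^2n^2}{\varepsilon_\diamond^2}\log\frac{2n}\delta\Bigr)
\]
samples at $\cO_k(\log(2+grn/\varepsilon_\diamond))$ distinct times in $[0,(8kg)^{-1}]$, one can compute in polynomial time a $k$-local Lindblad generator $\widehat\cL$ such that $\|\widehat\cL-\cL\|_\diamond\le\varepsilon_\diamond$ with probability at least $1-\delta$. In the local-positive model, $\widehat\cL$ comes with jump operators that each act on at most $k$ qubits. Without the promise on $r$, the same holds with $r=16^kn^{k-1}$, so that $r^2n^2=\cO_k(n^{2k})$.
\end{theorem}

\begin{proof}
Put $\varepsilon:=\varepsilon_\diamond/(8n)$. The tail condition then reads $\beta_\tau\le\varepsilon/(2\cdot4^k)$. Theorem~\ref{thm:coefficients}, or Corollary~\ref{cor:generic} in the absence of a promise, gives $\|\widehat\chi-\chi\|_{\loc}\le\varepsilon$ with the stated probability and resources.

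The true generator is feasible. Indeed, $|h_\bP|\le g$ by \eqref{eq:hG}. All entries in row $\bP$ of $G$ are counted at any one site in the support of $\bP$, so the absolute row sums of $G$ are at most $g$. Hence $0\preceq G\preceq gI$. In the local-positive model, the matrices $G^e$ of the terms $\cL_e$ are positive semidefinite and sum to $G$, so they also satisfy $G^e\preceq gI$.

It follows that $\min_\cK F\le\varepsilon$. Solve \eqref{eq:sdp} to additive accuracy $\varepsilon$, and call the resulting generator $\widehat\cL$. The triangle inequality gives $\|\chi(\widehat\cL)-\chi\|_{\loc}\le3\varepsilon$. Each map $W\mapsto\bP W\bQ-W\bQ\bP$ in \eqref{eq:commutator} has diamond norm at most $2$, and each $v\in\cI$ is counted at some site. Therefore
\[
\|\widehat\cL-\cL\|_\diamond\le2\sum_{v\in\cI}|\chi_v(\widehat\cL)-\chi_v|\le6n\varepsilon\le\varepsilon_\diamond .
\]
In the local-positive model, a Cholesky factorization $G^e=\sum_sb_sb_s^\dagger$ of a fitted block gives jump operators $\sum_\bP(b_s)_\bP\bP$ supported in $e$.

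It remains to bound the running time. The set $\cK$ has $D=\cO_k(n^k)$ real parameters. Give the blocks the Frobenius norm, and take as centre the point with $h'=0$ and all blocks equal to $gI/2$. Around this point $\cK$ contains the ball of radius $g/2$ and lies in the ball of radius $g\sqrt D$. The function $F$ varies by $\cO_k(gn^k)$ on $\cK$. Its subgradients are explicit, and symmetric Gaussian elimination either verifies a semidefinite constraint or gives a separating hyperplane. The ellipsoid method thus takes $n^{\cO(k)}\log(2+gn/\varepsilon_\diamond)$ operations, up to a factor depending on $k$.
\end{proof}

Taking $g=4^k\bar\alpha$ in Theorem~\ref{thm:coefficients}, Corollary~\ref{cor:generic} and Theorem~\ref{thm:diamond} proves Theorem~\ref{thm:main}.

\begin{remark}[Other preparations and measurements]\label{rmk:general}
Suppose each qubit is prepared from a known finite ensemble with mean $\bar\rho$ and measured with a known finite POVM. Assume that the states span the $2\times2$ matrices, and that the effects do too. For $(P,Q)\ne(I,I)$, set
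\[
B_{P,Q}:=E_{P,Q}-\Tr(P\bar\rho Q)\,\id .
\]
On one qubit we now have $\EE_\Phi1=\Tr\Phi(\bar\rho)$, which vanishes on these fifteen maps. So Lemma~\ref{lem:readout} holds with the same proof, with the ensemble average in \eqref{eq:readout}, the effects in place of $\pi_j/3$, and a new constant $K$. Since $|\Tr(P\bar\rho Q)|\le1$, multiplying out produces coefficients of modulus at most $1$, and Lemma~\ref{lem:basis} is unchanged. No other step refers to the ensemble or the POVM. Theorem~\ref{thm:main} therefore holds for any such experiment, with implicit constants depending on it.
\end{remark}

\end{document}
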